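\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Smoothness Determines the Burn-in Cost of\\ KL-Regularized Contextual Bandits and RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Ye, Gu and Zhang showed that two stages of sampling find an $\epsilon$-optimal policy for KL-regularized contextual bandits, and for reinforcement learning from human feedback (RLHF), with $\widetilde O(\eta d/\epsilon+\eta^2D^2d)$ samples. Here $1/\eta$ is the regularization strength, $d$ is the number of reward parameters, and $D$ measures the coverage of the reference policy. Their lower bound matches only the first term. We determine how far the second term, the burn-in cost, can be improved for generalized linear rewards clipped to an interval. In general it cannot be improved: even for a clipped linear reward, every adaptive algorithm needs $\widetilde\Omega(\eta^2D^2d)$ samples. If the coverage comes from responses that are never clipped and the link function has $s$ bounded derivatives, the minimax sample complexity is
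\[
\widetilde\Theta\Big(\frac{\eta d}{\epsilon}+\eta^2D^2+D^2(\eta^2d)^{1/s}\Big).
\]
At the best possible coverage $D^2\asymp d$, the burn-in therefore grows as $d^{1+1/s}$, although the model is parametric and the link is known. The lower bounds hold for ratings and for Bradley--Terry comparisons. The upper bound holds for ratings, and for comparisons when each prompt has a baseline response.
\end{abstract}

\section{Introduction}

RLHF trains a language model to maximize a learned reward minus a Kullback--Leibler (KL) penalty for leaving a reference policy $\pi_0$. Its standard theoretical model is the KL-regularized contextual bandit \cite{xiong}. Zhao, Ye, Gu and Zhang \cite{source} proved that in this model the penalty gives a fast rate, and that coverage need only be paid for once. Their algorithm first samples from $\pi_0$ until it knows every reward to within $1/\eta$. It then samples from the resulting policy. For a class with $d$ parameters and rewards of constant scale, it uses
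\begin{equation}\label{eq:source}
\widetilde O\big(\eta d/\epsilon+\eta^2D^2d\big)
\end{equation}
samples, where $D$ is the data coverage coefficient of $\pi_0$.

The lower bound in \cite{source} is $\Omega(\eta d/\epsilon)$, so \eqref{eq:source} is sharp as $\epsilon\to0$. But the burn-in term $\eta^2D^2d$ is the larger one until the KL divergence to the optimal policy, which equals $\eta\epsilon$, falls below $1/D^2$. A full-dimensional linear class has $D^2\ge d$, so this term is at least quadratic in the number of parameters. It also looks wasteful: in linear regression, about $\eta^2D^2$ samples already estimate any given reward to within $1/\eta$. This leads to our question:
\begin{center}
\emph{For a parametric reward model, must the burn-in cost multiply coverage by dimension?}
\end{center}
We show that the answer depends on the smoothness of the reward as a function of its parameters. The kink created by clipping a linear reward forces the full factor $d$. With $s$ derivatives, the factor $\eta^2d$ falls to $\eta^2+(\eta^2d)^{1/s}$, and no further.

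\subsection{Our Contributions}
\begin{itemize}
\item In Section~\ref{sec:cb}, we prove that \eqref{eq:source} is optimal up to logarithms for clipped linear rewards whose parameter ranges over a cube (Theorem~\ref{thm:clip}). The learner may query any action and adapt in every round. Clipping is one of the ways of enforcing bounded rewards that are suggested in \cite[Remark 4.4]{source}.
\item When never-clipped responses supply the coverage and the link has $s$ bounded derivatives, we prove the lower bound $\widetilde\Omega(\eta d/\epsilon+\eta^2D^2+D^2(\eta^2d)^{1/s})$ (Theorem~\ref{thm:smooth}). A two-stage algorithm matches it for every integer $s\ge1$ (Theorem~\ref{thm:upper}).
\item The same construction shows that the $d^2$ barrier for estimating a linear functional in a generalized linear model applies to every estimator if the link is only twice differentiable (Corollary~\ref{cor:glm}).
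\item In Section~\ref{sec:rlhf}, we carry the three theorems over to preference feedback.
\end{itemize}

\subsection{Previous Understanding of Coverage under KL Regularization}

The lower bounds on the number of labels that we know to involve coverage concern offline learners. Zhao et al.\ \cite{offline} show that single-policy concentrability multiplies the $1/\epsilon$ term, Ji et al.\ \cite{jioff} study the offline multi-armed case, and Kim et al.\ \cite{kim} bound learners that compare only samples from $\pi_0$.

Online learners can sometimes avoid coverage. Optimism does so for classes of small eluder dimension \cite{logregret}, and optimal design does so for linear rewards \cite{kim}. For linear softmax policies, Foster et al.\ \cite{foster} show that coverage is necessary for computational efficiency but not for data efficiency. Ji et al.\ \cite{jion} prove an online lower bound $\Omega(\eta K/\epsilon)$ for $K$ arms, and list the guarantee of \cite{source} as having no matching lower bound. None of these lower bounds contains the product $\eta^2D^2d$ or depends on the smoothness of the reward model.

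\section{Additional Related Work}

\paragraph{Generalized Linear Models} Sharp confidence intervals for the maximum likelihood estimator require a warm-up that is superlinear in $d$ \cite{li,jun}. Mason et al.\ \cite{mason} argue that its bias forces a warm-up of order $d^2$ in logistic bandits. Lin et al.\ \cite{lin} prove a quadratic barrier for plug-in Z-estimators, and lower it to $d^{3/2}$ with the jackknife, assuming three derivatives and light tails. These barriers concern particular estimators.

\paragraph{Lower Bound Techniques} Priors with matching moments are a standard tool in functional estimation \cite{lns,cailow}. Our priors for the clipped model leave a gap next to zero, as in support size estimation \cite{wuyang}. Trade-offs between smoothness and dimension are known for functionals of a Gaussian mean \cite{nemirovski,kz}. Hiding a good action in the flat part of a ReLU is due to Dong et al.\ \cite{dong}, and amplification of small errors by $\sqrt d$ is familiar from misspecified linear models \cite{du}. We combine these ideas in a well-specified model that satisfies data coverage for all pairs of parameters.

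\paragraph{Bias Correction} Stefanski \cite{stefanski} removed the bias of an entire function of a Gaussian mean by adding imaginary noise. Our first stage adapts this idea to the update used by GLM-tron \cite{glmtron}. We compare the iterates with a deterministic flow, as in analyses of stochastic approximation by Alekseev's formula \cite{thoppe}. The second stage follows \cite{source}.

\section{KL-Regularized Contextual Bandits}\label{sec:cb}

\subsection{Problem Setup}

The context and action sets are countable. In each round the learner sees a context $x\sim d_0$ and chooses any action $a$, using the whole history. It receives one rating $r\in[-2,2]$, whose law depends only on $(x,a)$ and whose mean is $R(\theta_*,x,a)$. Adding $2$ to all ratings gives the convention of \cite{source}. At the end the learner outputs an arbitrary policy, which is evaluated by
\[
Q(\pi)=\E_{x\sim d_0}\E_{a\sim\pi(\cdot|x)}\Big[R(\theta_*,x,a)-\frac1\eta\log\frac{\pi(a|x)}{\pi_0(a|x)}\Big].
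\]
For a reward function $R$, write $\pi_R\propto\pi_0e^{\eta R}$. The maximizer of $Q$ is $\pi^*=\pi_{R(\theta_*)}$, and substitution gives
\begin{equation}\label{eq:gap}
Q(\pi^*)-Q(\pi)=\eta^{-1}\,\E_{x\sim d_0}\KL\big(\pi(\cdot|x)\,\|\,\pi^*(\cdot|x)\big).
\end{equation}
A policy is \emph{$\epsilon$-optimal} if this gap is at most $\epsilon$.

\paragraph{Reward function class} Let $\clip(t)=\max\{-1,\min\{1,t\}\}$. We study rewards
\[
R(\theta,x,a)=\clip\big(\rho(\langle\theta,\phi(x,a)\rangle)\big),\qquad\theta\in\Theta,
\]
where $\Theta\subset\RR^d$ is compact. We call $\langle\theta,\phi(x,a)\rangle$ the \emph{score} and $\rho$ the \emph{link}. For an integer $s\ge1$, let
\[
\mathcal G_s=\big\{\rho\in C^s(\RR):\ \rho(0)=0,\ \ \tfrac12\le\rho'\le2,\ \ |\rho^{(j)}|\le2\text{ for }2\le j\le s\big\}.
\]
The identity belongs to every $\mathcal G_s$ and gives the clipped linear model.

\paragraph{Coverage conditions} The first condition is Definition 3.5 of \cite{source}.

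\begin{definition}[Data Coverage]\label{def:data}
The policy $\pi_0$ has data coverage $D$ if, for all $\theta,\theta'\in\Theta$,
\[
\|R(\theta)-R(\theta')\|_\infty^2\le D^2\,\E_{d_0\times\pi_0}\big(R(\theta)-R(\theta')\big)^2.
\]
\end{definition}

The second asks that the coverage come from responses on which clipping plays no role.

\begin{definition}[Interior Coverage]\label{def:int}
Let $\mathcal I$ be the set of pairs $(x,a)$ with $|\rho(\langle\theta,\phi(x,a)\rangle)|\le1$ for all $\theta\in\Theta$, and put $\Sigma=\E_{d_0\times\pi_0}[\phi\phi^\top\one_{\mathcal I}]$. The policy $\pi_0$ has interior coverage $D$ if $\Sigma\succ0$ and $\|\phi(x,a)\|_{\Sigma^{-1}}\le D$ for all $(x,a)$.
\end{definition}

Interior coverage $D$ implies data coverage $4D$, because $\frac12\le\rho'\le2$. Taking a trace shows that it also implies $D^2\ge d$. When nothing is clipped, it is the leverage condition in the linear example of \cite{source}.

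A \emph{problem} is a tuple $(d_0,\pi_0,\phi,\Theta,\rho)$, all of which the learner may know. It \emph{requires more than $n$ rounds} if every algorithm with at most $n$ rounds fails to be $\epsilon$-optimal with probability at least $1/3$, for some $\theta_*\in\Theta$ and some rating law. Throughout, $c$ and $C$ denote positive constants that depend only on $s$.

\subsection{Lower Bound}

Let $\eta,D\ge2$ and $\ell=\log(\eta D)$. Our lower bounds hold when
\begin{equation}\label{eq:regime}
\eta\ge C\ell,\qquad d\ge C\ell^6,\qquad D^2\ge Cd,\qquad 0<\epsilon\le\frac1{100\eta}.
\end{equation}
In both theorems the hard problem has $\Theta=[-\frac12,\frac12]^{d'}$ for some $d'\le d$, and $\|\phi\|_2\le7$.

\begin{theorem}[Clipped linear rewards]\label{thm:clip}
Under \eqref{eq:regime}, there is a problem with the identity link and data coverage $D$ that requires more than
\[
c\Big(\frac{\eta d}{\epsilon}+\frac{\eta^2D^2d}{\ell^6}\Big)\quad\text{rounds.}
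\]
\end{theorem}

These classes have logarithmic covering number $\widetilde O(d)$. Hence Theorem~\ref{thm:clip} matches both terms of the upper bound in \cite[Theorem 3.8]{source}.

\begin{theorem}[Smooth links]\label{thm:smooth}
Let $s\ge1$. Under \eqref{eq:regime}, there is a problem with $\rho\in\mathcal G_s$, interior coverage $D$ and data coverage $D$ that requires more than
\[
c\Big(\frac{\eta d}{\epsilon}+\frac{\eta^2D^2}{\ell^2}+\frac{D^2(\eta^2d)^{1/s}}{\ell^3}\Big)\quad\text{rounds.}
\]
\end{theorem}

\begin{remark}
Here is the origin of the exponent, ignoring logarithms. A frequent context has more actions than the learner can try, and all but one of them are clipped to the same reward. The good action is encoded by about $d$ signs, which can only be learned from rare contexts. Each rare context appears about $n/D^2$ times, so its reward is known to precision $\zeta=D/\sqrt n$.

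A link in $\mathcal G_s$ can oscillate with period $\zeta$ and amplitude $\zeta^s$. We choose nuisance parameters so that this oscillation exactly cancels a shift of $\pm\zeta^s$ in each score, which leaves almost no information about the signs. On the good action the shifts add up to $\sqrt d\,\zeta^s$. This changes the optimal policy as long as $\sqrt d\,\zeta^s\ge1/\eta$, that is, $n\le D^2(\eta^2d)^{1/s}$. For Theorem~\ref{thm:clip}, two nearby clipping thresholds take the place of the oscillation.
\end{remark}

\subsection{The Proposed Algorithm}

Rescale each rating to $Y=\frac12+\frac r4\in[0,1]$. Its mean is $g(R(\theta_*,x,a))$, where $g(t)=\frac12+\frac t4$. On $\mathcal I$ this mean is $f(\langle\theta_*,\phi\rangle)$, where $f=g\circ\rho\in C^s(\RR)$ satisfies
\begin{equation}\label{eq:f}
f(0)=\tfrac12,\qquad\tfrac1{16}\le f'\le\tfrac12,\qquad|f^{(j)}|\le C\quad(2\le j\le s).
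\end{equation}
The first stage fits this model by stochastic approximation in $\CC^d$. It uses a smoothed extension of $f$ to the complex plane.

\begin{lemma}\label{lem:extend}
Let $f$ satisfy \eqref{eq:f} and let $0<h\le c$. There is a map $G_h:\CC\to\CC$ that is holomorphic on $\{|\Im z|<h\}$, is real on $\RR$ with $|G_h-f|\le Ch^s$ there, and satisfies, for all $z,z'\in\CC$,
\[
\Re\big[(G_h(z)-G_h(z'))\overline{(z-z')}\big]\ge\tfrac1{32}|z-z'|^2,\qquad|G_h(z)-G_h(z')|\le2|z-z'|.
\]
\end{lemma}

It also uses random weights $w=2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi]$. These satisfy $\E w=1$ and $\E w^j=0$ for $j\ge2$. Thus every $F$ that is holomorphic near $\{|z|\le2\}$ obeys
\begin{equation}\label{eq:w}
\E F(w)=F(0)+F'(0).
\end{equation}
In expectation, a step multiplied by $w$ has no effects beyond the first order.

\begin{algorithm}[ht]
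\caption{Two-stage sampling with a debiased first stage}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $n,\delta,\eta$. Set $L=\log(n/\delta)$, $\gamma=C_1L/n$ and $\lambda=C_2\sqrt{\gamma L}$.
\State Draw $n$ pairs from $d_0\times\pi_0$. Change coordinates so that the empirical second moment matrix of $X=\phi\one_{\mathcal I}$ is the identity (abort if it is singular).
\State Draw $N\sim\mathrm{Poisson}(n)$ (abort if $N>2n$). Set $\theta^{(0)}=0\in\CC^d$.
\For{$i=1,\dots,N$}
\State Draw $(X_i,Y_i)$ using $\pi_0$, and an independent weight $w_i$. Update
\[
\theta^{(i)}=\theta^{(i-1)}-\gamma w_iX_i\big(G_{3\lambda\|X_i\|}(X_i^\top\theta^{(i-1)})-Y_i\big),
\]
\Statex \hspace{\algorithmicindent}where the step is zero if $X_i=0$.
\EndFor
\State Set $\tilde\theta=\Re\theta^{(N)}$ and $\tilde R=R(\tilde\theta)$. Let $\Pi$ truncate a reward pointwise to $[\tilde R-1/\eta,\tilde R+1/\eta]$.
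\State Draw $n$ new samples $(x_i,a_i,Y_i)$ using $\pi_{\tilde R}$, and compute
\[
\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{i=1}^n\big(g(\Pi R(\theta,x_i,a_i))-Y_i\big)^2.
\]
\State \textbf{Output} $\pi_{\hat R}$, where $\hat R=\Pi R(\hat\theta)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses at most $4n$ rounds and does not need to know $d_0$. Like the algorithm of \cite{source}, it samples only from $\pi_0$ and from one intermediate policy. Unlike that algorithm, it may plan with rewards that lie outside the class.

\subsection{Theoretical Guarantees}

\paragraph{Review of previous analysis} The proof in \cite{source} bounds the root mean squared error under $\pi_0$ by about $\sqrt{d/n}$. Coverage then bounds the error at every action by $D\sqrt{d/n}$. This allows the whole error vector to point along one action's feature, and Theorem~\ref{thm:clip} shows that in general this possibility must be paid for.

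\paragraph{Sharper results and analysis}
\begin{theorem}\label{thm:upper}
Let $\rho\in\mathcal G_s$, $\eta\ge1$, $\epsilon>0$ and $\delta\in(0,1/9)$, and suppose that $\pi_0$ has interior coverage $D$. For suitable constants $C_1,C_2$, Algorithm~\ref{alg} is $\epsilon$-optimal with probability at least $1-9\delta$ whenever
\[
n\ge C\Big(\frac{\eta d}{\epsilon}L+\eta^2D^2L^2+D^2(\eta^2d)^{1/s}L^2\Big).
\]
\end{theorem}

In the range \eqref{eq:regime}, Theorems~\ref{thm:smooth} and~\ref{thm:upper} determine the minimax sample complexity over $\mathcal G_s$ up to logarithms. The proof has two parts.

\paragraph{Part I: Error in a fixed direction} The next lemma replaces the error $D\sqrt{d/n}$ by roughly $\zeta+\sqrt d\,\zeta^s$, where $\zeta=D/\sqrt n$.

\begin{lemma}\label{lem:first}
Let $(X_i,Y_i)$ be i.i.d.\ with $\|X\|\le D$, $\frac12I\preceq\E XX^\top\preceq2I$, $|X^\top\theta_*|\le2$ and $Y\in[0,1]$. Suppose that $\E[Y|X]=f(X^\top\theta_*)$ when $X\ne0$, with $f$ as in \eqref{eq:f}. Put $\alpha=\lambda+\sqrt d\,D^{s-1}\lambda^s$ and assume $\alpha D\le c$. There is a constant $C_3$ such that, for each fixed probability measure $\nu$ on the unit ball of $\RR^d$, with probability at least $1-6\delta$ we have $N\le 2n$ and
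\[
\int\exp\big(L\,|v^\top(\tilde\theta-\theta_*)|/\alpha\big)\,d\nu(v)\le e^{C_3L}.
\]
\end{lemma}

\paragraph{Part II: On-policy refinement} Once $\eta\alpha D\le c$, the estimate $\tilde R$ is accurate to $1/\eta$ outside a set of negligible mass under $\pi^*$. The truncation $\Pi$ keeps the output within a constant density ratio of $\pi_{\tilde R}$. The regression error of the second stage therefore controls the gap with no factor of $D$.

\subsection{Result for Estimation in Generalized Linear Models}

The construction for Theorem~\ref{thm:smooth} has a consequence that involves neither clipping nor policies.

\begin{corollary}\label{cor:glm}
Let $d\ge3$, $D^2\ge Cd$ and $n\ge CD^2\log d$. There are a link $\rho\in\mathcal G_s$, a design $X$ of dimension at most $d$ with $\Sigma=\E XX^\top$, and a vector $v$, such that $\|X\|_{\Sigma^{-1}},\|v\|_{\Sigma^{-1}}\le D$ and the following holds. Given $n$ i.i.d.\ pairs $(X,r)$ with $r=\pm2$ and $\E[r|X]=\rho(X^\top\theta_*)$, every estimator of $v^\top\theta_*$ has error at least
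\[
c\sqrt d\,\big(D^2/(n\log d)\big)^{s/2}
\]
with probability at least $1/3$, for some $\theta_*$.
\end{corollary}

For $s\ge2$, the parametric error $D/\sqrt n$ thus needs $n=\widetilde\Omega(D^2d^{1/(s-1)})$. With $s=2$ and $D^2\asymp d$, this is a $d^2$ barrier for all estimators.

\section{Reinforcement Learning from Preference Feedback}\label{sec:rlhf}

\subsection{Problem Setup}

The learner now chooses two responses $a^1,a^2$ for each prompt $x\sim d_0$. It sees one Bradley--Terry label, which favors $a^1$ with probability $\sigma(R(\theta_*,x,a^1)-R(\theta_*,x,a^2))$, where $\sigma(t)=1/(1+e^{-t})$. The objective and reward class are unchanged.

Comparisons do not reveal prompt-dependent shifts, so \cite[Definition 4.5]{source} measures coverage by a variance. That definition and Definition~\ref{def:data} both follow from
\begin{equation}\label{eq:varcov}
\|R(\theta)-R(\theta')\|_\infty^2\le D^2\,\E_{x\sim d_0}\Var_{a\sim\pi_0(\cdot|x)}\big[R(\theta,x,a)-R(\theta',x,a)\big]\qquad(\theta,\theta'\in\Theta).
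\end{equation}
A \emph{baseline response} is one with $\phi(x,a)=0$, and hence with reward $0$. It need not be in the support of $\pi_0$.

\subsection{Theoretical Guarantees}

\paragraph{Lower bound}
\begin{theorem}\label{thm:preflower}
Theorems~\ref{thm:clip} and~\ref{thm:smooth} hold under preference feedback. The hard problems satisfy \eqref{eq:varcov}, and each of their prompts has a baseline response.
\end{theorem}

In particular, the dependence of \cite[Theorem 4.7]{source} on $\eta,D,d,\epsilon$ is optimal up to logarithms for clipped linear rewards.

\paragraph{Upper bound}
\begin{theorem}\label{thm:prefupper}
Suppose that each prompt has a baseline response. Run Algorithm~\ref{alg} with $Y$ indicating that the sampled response is preferred to the baseline, and with $g=\sigma$ on $[-1,1]$, extended as in Appendix~\ref{app:pref}. Then Theorem~\ref{thm:upper} holds under preference feedback.
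\end{theorem}

\section{Conclusions and Future Work}

The burn-in term of \cite{source} is unavoidable already for a clipped linear reward, however the learner explores. If the reward is $s$ times differentiable on the responses that supply coverage, the term improves to $D^2(\eta^2+(\eta^2d)^{1/s})$, which is optimal and is attained in two stages.

Several questions remain. Our bounds differ by logarithmic factors and keep the reward scale constant. The link in Theorem~\ref{thm:smooth} is a worst case in $\mathcal G_s$ and depends on $d$, $\eta$ and $D$; it would be useful to characterize the cost of each individual link. We do not know whether Theorem~\ref{thm:prefupper} needs a baseline response. Finally, our lower bounds use the protocol of \cite{source}, with one label per sampled prompt, and do not cover learners that may request many labels for one prompt.

\appendix

\section{Proofs from Section~\ref{sec:cb}}

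\subsection{A Common Construction for the Lower Bounds}\label{app:common}

All hard problems use ratings $\pm2$, which we identify with bits of mean $g(R)$. The lower bounds use only three facts about $g$: it is holomorphic near $[-1,1]$, it maps $[-1,1]$ into $[\frac14,\frac34]$, and $g(0)=\frac12$. With a large absolute constant $C_0$, set
\[
k=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad K=\lceil\log(20k)\rceil,\quad M=\lceil(\eta D)^5\rceil,\quad\Delta=\frac{\log M}\eta,\quad\tau=\frac{8\Delta}{\sqrt k},\quad q=\frac{C_0}{D^2}.
\]
Under \eqref{eq:regime} we have $K=O(\ell)$ and $3kq\le\frac12$, and $\Delta\le6\ell/\eta$ is below any prescribed constant. Fix a code $\mathcal C\subset\{\pm1\}^k$ of size $M$ with $\langle v,v'\rangle\le k/2$ for distinct codewords. It can be chosen greedily: by Hoeffding's inequality each codeword excludes at most an $e^{-k/8}$ fraction of the cube, and $M\le e^{k/8}$.

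The parameter consists of an intercept $\theta_0$ and $k$ blocks, each with one or two coordinates. Every coordinate ranges over $[-\frac12,\frac12]$. Let $u_j$ be the sum of the coordinates of block $j$. There are three kinds of context.
\begin{itemize}
\item The \emph{intercept context} has probability $kq$. It has a baseline action and an action with score $\theta_0$, and $\pi_0$ is uniform on the two.
\item Each block has two \emph{probe contexts}, of probability $q$ each. A probe context has a baseline action and a \emph{probe action}, and $\pi_0$ is uniform on the two. The probe score depends only on the block and the intercept, and is specified below.
\item The \emph{main context} has probability $1-3kq\ge\frac12$. It has a baseline action and one action for each $v\in\mathcal C$, and $\pi_0$ is uniform on $\mathcal C$. With $z_0=\rho^{-1}(-1)\in[-2,-\frac12]$, the score of $v$ is
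\[
2(z_0-5\Delta)\,\theta_0+k^{-1/2}\sum_{j=1}^kv_ju_j.
\]
\end{itemize}
Padding with baseline actions of zero reference mass gives a common action set. All features, including those of the probes below, have norm at most $7$.

\paragraph{Coverage} For $\theta,\theta'\in\Theta$, let $\delta_0$ and $\delta_{j1},\delta_{j2}$ be the differences of their rewards at the intercept action and the probe actions. In each construction we check that
\begin{equation}\label{eq:stable}
\|\theta-\theta'\|^2\le13\Big(k\delta_0^2+\sum_j(\delta_{j1}^2+\delta_{j2}^2)\Big).
\end{equation}
The expected variance in \eqref{eq:varcov} is at least $q/4$ times the sum in parentheses, and $\|R(\theta)-R(\theta')\|_\infty\le14\|\theta-\theta'\|$. Hence \eqref{eq:stable} implies \eqref{eq:varcov}, and so data coverage $D$, if $C_0$ is large enough. If the probe scores are just the block coordinates, then the intercept and probe actions lie in $\mathcal I$ and $\Sigma\succeq\frac q2I$. In that case interior coverage $D$ holds as well.

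\paragraph{Priors} Each construction gives two laws $\mu_\pm$ for a block, under which $\E u_j=\pm\tau$. For $\omega\in\{\pm1\}^k$, \emph{prior $\omega$} sets $\theta_0=\frac12$ and draws the blocks independently, block $j$ from $\mu_{\omega_j}$. The \emph{record} consists of the $n$ contexts and, for each round with a probe context, the bit that querying its probe action would return. The record does not depend on the algorithm.

\begin{lemma}\label{lem:hay}
Let $n\le(\eta D)^4$. Suppose that, under prior $\omega$ for every $\omega\in\mathcal C$:
\begin{enumerate}
\item[(a)] with probability at least $0.9$, $\big|k^{-1/2}\sum_jv_j(u_j-\tau\omega_j)\big|\le\Delta$ for all $v\in\mathcal C$;
\item[(b)] the law of the record is within total variation $0.1$ of a law $P_0$ that does not depend on $\omega$.
\end{enumerate}
Then the problem requires more than $n$ rounds.
\end{lemma}

\begin{proof}
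Let $\mathcal F$ be the event in (a). The quantity $k^{-1/2}\tau\langle v,\omega\rangle$ equals $8\Delta$ for $v=\omega$ and is at most $4\Delta$ for the other codewords. On $\mathcal F$, every $v\ne\omega$ therefore has score at most $z_0$ and reward $-1$. The action $\omega$ has score at least $z_0+2\Delta$ and reward at least $-1+\Delta$. Since $e^{\eta\Delta}=M$, the optimal policy gives $\omega$ probability at least $\frac12$. If the output gives it probability at most $\frac14$, then Pinsker's inequality and \eqref{eq:gap} give a gap of at least $1/(16\eta)>\epsilon$.

Let $S$ be the set of codewords that the algorithm queries, or to which its output gives probability more than $\frac14$. Even if a round could query two actions, $|S|\le2n+3$. On $\mathcal F$, success implies $\omega\in S$.

Consider a modified experiment in which every codeword is answered as if its reward were $-1$. Couple it with the real experiment so that, on $\mathcal F$, they agree until $\omega$ is first queried. On $\mathcal F$, the event $\omega\in S$ is then the same in both. In the modified experiment $S$ is a randomized function of the record, and this function does not depend on $\omega$ or $\theta_*$. So the success probability under prior $\omega$ is at most $0.1+0.1+P_0(\omega\in S)$. Its average over $\omega\in\mathcal C$ is at most $0.2+(2n+3)/M\le0.3$.
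\end{proof}

\begin{lemma}\label{lem:moments}
Fix $R_0\in\{-1,0\}$, and write the two probe rewards of a block as $R_0+m_1$ and $R_0+m_2$. Suppose that $|m_1|,|m_2|\le A\le c$ under $\mu_\pm$, and that every polynomial in $m=(m_1,m_2)$ of degree less than $K$ has the same mean under $\mu_+$ and $\mu_-$. If $nqA^2\le cK$, then the laws of the record under any two priors are within total variation $0.1$.
\end{lemma}

\begin{proof}
Condition on the contexts, and let $N_j$ count the visits to the probes of block $j$. Let $P_m$ be the probability vector of the corresponding $N_j$ bits. Its entries are products of factors $g(R_0+m_i)$ and $1-g(R_0+m_i)$, so it extends holomorphically to small complex $m$.

For complex $|z|\le e^2$, the number $p=g(R_0+zm_i)$ has real part in $[0.2,0.8]$ and imaginary part $O(A)$. Hence $|p|+|1-p|\le1+CA^2$, and $\|P_{zm}\|_1\le(1+CA^2)^{N_j}$. The coefficient of $z^i$ in $P_{zm}$ is a homogeneous polynomial of degree $i$ in $m$. By Cauchy's estimate, its $\ell_1$ norm is at most $e^{-2i}(1+CA^2)^{N_j}$.

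Set $z=1$ and average over $\mu_\pm$. The terms with $i<K$ agree, so the two mixtures are within total variation $2e^{-2K}(1+CA^2)^{N_j}$. The blocks are independent given the contexts, so the total distance is at most the sum over $j$. Finally, $N_j\sim\mathrm{Bin}(n,2q)$ gives $\E(1+CA^2)^{N_j}\le e^{2CnqA^2}\le e^K$. The distance is thus at most $2ke^{-K}\le0.1$.
\end{proof}

To match moments we use the fact that an $m$-th finite difference annihilates polynomials of lower degree:
\begin{equation}\label{eq:parity}
\E\big[(-1)^Ip(I)\big]=0\qquad\text{if }I\sim\mathrm{Bin}(m,\tfrac12)\text{ and }\deg p<m.
\end{equation}

The term $\eta d/\epsilon$ comes from a separate problem. The argument is that of \cite[Theorem 3.6]{source}, which we repeat to obtain a constant failure probability.

\begin{lemma}\label{lem:assouad}
Under \eqref{eq:regime}, some problem with the identity link, interior coverage $D$ and property \eqref{eq:varcov} requires more than $c\eta d/\epsilon$ rounds.
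\end{lemma}

\begin{proof}
Take $d$ equally likely contexts and $\Theta=[-\frac12,\frac12]^d$. Context $j$ has a baseline action and an action with score $\theta_j$, and $\pi_0$ is uniform. Both coverage conditions hold when $D^2\ge4d$. Draw $\theta_*$ uniformly from $\{\pm t\}^d$, where $t=10\sqrt{\epsilon/\eta}\le1/\eta$. Guess that $\theta_{*,j}>0$ if the output gives the non-baseline action probability more than $\frac12$ at context $j$.

Flipping one sign changes the law of the observations by KL divergence at most $Cnt^2/d$. If $n\le cd/t^2$, Pinsker's inequality shows that each guess is wrong with probability at least $0.4$. Then, with probability at least $\frac13$, more than a tenth of the guesses are wrong. At each such context, the KL divergence from the output to $\pi^*$ is at least $2(\sigma(\eta t)-\frac12)^2\ge(\eta t)^2/10$. By \eqref{eq:gap}, the gap exceeds $\eta t^2/100=\epsilon$.
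\end{proof}

For each theorem it suffices to give one problem per term, and then to select the problem with the largest term.

\subsection{Proof of Theorem~\ref{thm:clip}}

Take the identity link and blocks with a single coordinate $u$. Let $I+K\sim\mathrm{Bin}(2K,\frac12)$ and put $h=2\tau/\PP(I=0)$. Since $\PP(I=0)\ge1/(2\sqrt K)$,
\[
A:=hK^2\le32K^{5/2}\Delta/\sqrt k\le\Delta.
\]
The two probe scores are $o+u$ and $o-u$, where $o=(h-2)\theta_0$.

\paragraph{Coverage} On $\Theta$ we have $|o|<1$ and $|u|\le\frac12$, so at least one of $o\pm u$ lies in $(-1,1)$. The function $\clip(o+u)-\clip(o-u)$ therefore has slope at least $1$ in $u$. It is also $1$-Lipschitz in $o$. Hence
\[
|u_j-u_j'|\le|\delta_{j1}|+|\delta_{j2}|+2|\delta_0|,\qquad|\theta_0-\theta_0'|=|\delta_0|.
\]
Squaring and summing gives \eqref{eq:stable}.

\paragraph{Priors} Under $\mu_\pm$, let
\[
u=\pm(-1)^Ih\big(I^2-\tfrac12\big)\one\{I\ne0\}.
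\]
By \eqref{eq:parity}, $\E[(-1)^I(I^2-\frac12)]=0$. Removing the term $I=0$ gives $\E u=\pm\frac h2\PP(I=0)=\pm\tau$.

At $\theta_0=\frac12$, the probe rewards are $-1+m_1$ and $-1+m_2$, where $m=\big((\frac h2+u)_+,(\frac h2-u)_+\big)$. If $I=0$, then $m=(\frac h2,\frac h2)$ under both laws. Otherwise $m=(hI^2,0)$ when $u>0$, and $m=(0,hI^2)$ when $u<0$. So for any polynomial $p$ of degree less than $K$,
\[
\E_{\mu_+}p(m)-\E_{\mu_-}p(m)=\E\Big[(-1)^I\big(p(hI^2,0)-p(0,hI^2)\big)\one\{I\ne0\}\Big].
\]
The difference in parentheses vanishes at $I=0$, so the indicator can be dropped. That difference is a polynomial in $I$ of degree less than $2K$, so the expectation is zero by \eqref{eq:parity}.

\paragraph{Conclusion} Lemma~\ref{lem:moments} gives condition (b) of Lemma~\ref{lem:hay} whenever $n\le cD^2k/(K^4\Delta^2)$. This includes all $n\le c\eta^2D^2d/\ell^6$. Since $|u|\le A$, Hoeffding's inequality bounds the probability that the event in (a) fails by
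\[
2M\exp\big(-\Delta^2/(2A^2)\big)\le2M\exp\big(-k/(2048K^5)\big)\le0.1,
\]
where we used $d\ge C\ell^6$. Lemmas~\ref{lem:hay} and~\ref{lem:assouad} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

The first term is Lemma~\ref{lem:assouad}. For the other two, the probe scores will be the block coordinates. Then $\rho'\ge\frac12$ gives \eqref{eq:stable}, so both coverage conditions hold. We will also have $u_j=\tau\omega_j$ exactly, so condition (a) of Lemma~\ref{lem:hay} is automatic.

\paragraph{The second term} Take the identity link and blocks with a single coordinate $u$. Both probes have score $u$, and $\mu_\pm$ is the point mass at $\pm\tau$. Let $P_0$ be the law of the record when all bits are fair. The KL divergence from the law of the record to $P_0$ is at most $Cnkq\tau^2=64Cnq\Delta^2$. By Pinsker's inequality, condition (b) holds for $n\le c\eta^2D^2/\ell^2$.

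\paragraph{The third term} Put $h=\pi(4\tau)^{1/s}$ and $\tau'=\tau/\cos(\pi\tau/h)$, and define
\[
\rho(z)=z-\tau'\Big[\sin\Big(\frac{\pi z}h+\frac\pi4\Big)-\sin\frac\pi4\Big].
\]
Since $4\tau\le1$, we have $\pi\tau/h\le\frac14$ and $\tau'\le2\tau$. Also $\tau'(\pi/h)^j\le2\tau(4\tau)^{-j/s}\le\frac12$ for $1\le j\le s$. Hence $\rho\in\mathcal G_s$.

A block has two coordinates $(y,y')$, which are the two probe scores. Under $\mu_\pm$, draw $I\sim\mathrm{Bin}(K,\frac12)$ conditioned on $(-1)^I=\pm1$, and set
\[
y=-h\big(I+\tfrac14\big),\qquad y'=h\big(I+\tfrac14\big)+(-1)^I\tau.
\]
Then $u=y+y'=\pm\tau$. The first sine in $\rho$ vanishes at $y$ and equals $(-1)^I\cos(\pi\tau/h)$ at $y'$. By the choice of $\tau'$, the term $(-1)^I\tau$ cancels:
\[
\rho(y)=-h\big(I+\tfrac14\big)+\tau'/\sqrt2,\qquad\rho(y')=h\big(I+\tfrac14\big)+\tau'/\sqrt2.
\]
These two values, and the two coordinates, are at most $A:=(K+1)h$ in absolute value. Moreover $A\le CKk^{-1/(2s)}\Delta^{1/s}\le C\Delta^{1/s}\le c$, so the priors are supported on $\Theta$.

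Both probe rewards are affine functions of $I$ that do not depend on the sign. By \eqref{eq:parity}, their moments of degree less than $K$ agree under $\mu_+$ and $\mu_-$. Lemma~\ref{lem:moments} gives condition (b) whenever
\begin{equation}\label{eq:nh}
n\le cD^2/(Kh^2).
\end{equation}
Since $h^2\le C\big(\ell^2/(\eta^2d)\big)^{1/s}$, this includes all $n\le cD^2(\eta^2d)^{1/s}/\ell^3$. Lemma~\ref{lem:hay} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:glm}}

Keep only the $2k$ block coordinates from the last construction. Let $X$ equal each coordinate vector with probability $q$, and $0$ otherwise. Then $\Sigma=qI$, and both $X$ and $v=k^{-1/2}(1,\dots,1)$ have $\Sigma^{-1}$-norm at most $D$.

This time choose $h$ to give equality in \eqref{eq:nh}, and put $\tau=(h/\pi)^s/4$. The assumption on $n$ ensures that $(K+1)h\le c$. By Lemma~\ref{lem:moments}, the samples under the priors $\omega=\pm(1,\dots,1)$ are within total variation $0.1$. Under these priors $v^\top\theta_*=\pm\tau\sqrt k$. So under one of them, any estimator has error at least $\tau\sqrt k$ with probability at least $0.45$. \qed

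\subsection{Proof of Lemma~\ref{lem:extend}}

Choose $\psi(t)=p(t)e^{-t^2/2}$, with $p$ a real polynomial, such that $\int\psi=1$ and $\int t^j\psi=0$ for $1\le j<s$. For $s=1$ take the Gaussian density. For $b>0$, the function
\[
F(z)=b^{-1}\int_\RR f(t)\,\psi\big((z-t)/b\big)\,dt
\]
is entire and real on $\RR$. Taylor's theorem gives $|F-f|\le Cb^s$ on $\RR$.

For real $x$, we have $F'(x)=\int f'(x-bt)\psi(t)\,dt$. This lies in $[\frac1{16},\frac12]$ if $s=1$, and is within $Cb$ of $f'(x)$ if $s\ge2$. Also $F''(z)=b^{-2}\int f'(t)\psi'((z-t)/b)\,dt$, so $|F''|\le C/b$ on $\{|\Im z|\le b\}$. Take $b$ to be a large constant multiple of $h$. For $h\le c$, the derivative $F'$ is then within $\frac1{64}$ of the interval $[\frac1{16},\frac12]$ throughout $\{|\Im z|\le h\}$.

Let $\bar y$ be the point of $[-h,h]$ nearest to $y$, and define $G_h(x+\mathrm iy)=F(x+\mathrm i\bar y)+\mathrm i(y-\bar y)$. Write $F'(x+\mathrm i\bar y)=a_1+\mathrm ia_2$, so that $a_1\ge\frac3{64}$ and $|a_2|\le\frac1{64}$. The real Jacobian of $G_h$ is
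\[
\begin{pmatrix}a_1&-a_2\\a_2&a_1\end{pmatrix}\text{ inside the strip,}\qquad\begin{pmatrix}a_1&0\\a_2&1\end{pmatrix}\text{ outside it.}
\]
Both matrices have norm at most $2$ and symmetric part at least $\frac1{32}I$. Integrating along segments, and using the continuity of $G_h$, proves the two inequalities. \qed

\subsection{Proof of Lemma~\ref{lem:first}}

We choose $C_1$ first, then $C_2\ge1$, and finally the small constant in the assumption $\alpha D\le c$. That assumption makes $\lambda D$, $\gamma D^2\le(\lambda D)^2$ and $\gamma D/\lambda\le\lambda D$ as small as needed. It also gives $n\ge CD^2L^2$, while $d\le2D^2$. We write $G_X=G_{3\lambda\|X\|}$ and omit all terms with $X=0$.

\paragraph{Step 1: Reduction to a finite design} Draw a pool of $\lceil2n^2/\delta\rceil\le e^{3L}$ independent copies of $X$. Generate the data by sampling from the pool with replacement, drawing a fresh label each time. The first $2n$ indices are distinct with probability at least $1-\delta$, and on that event those samples are i.i.d.\ from the original law. Also $\PP(N>2n)\le e^{-n/3}\le\delta$. By Lemma~\ref{lem:chernoff}, the second moment matrix of the pool lies between $\frac14I$ and $4I$ with probability at least $1-\delta$.

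At a total cost of $3\delta$, we may therefore condition on such a pool and ignore the cap on $N$. From now on $X$ takes at most $e^{3L}$ values and $\frac14I\preceq\E XX^\top\preceq4I$.

\paragraph{Step 2: The mean field} For $\theta\in\CC^d$, let $V(\theta)=\E[X(G_X(X^\top\theta)-Y)]$. By Lemma~\ref{lem:extend}, $V$ is $8$-Lipschitz and, for the Hermitian inner product,
\[
\Re\langle V(\theta)-V(\theta'),\theta-\theta'\rangle\ge\kappa\|\theta-\theta'\|^2,\qquad\kappa=\tfrac1{128}.
\]
It maps $\RR^d$ to itself, so it has a real zero $\bar\theta$. By the Cauchy--Schwarz inequality and $\E\|X\|^2\le4d$,
\begin{equation}\label{eq:bias}
\|\bar\theta-\theta_*\|\le\kappa^{-1}\|V(\theta_*)\|\le C\big(\E(\lambda\|X\|)^{2s}\big)^{1/2}\le C\sqrt d\,D^{s-1}\lambda^s.
\end{equation}
In particular $|X^\top\bar\theta|\le3$, and hence $\|\bar\theta\|\le6$.

\paragraph{Step 3: Forgetting the initial point} Perform the updates at the arrival times of a unit-rate Poisson process on $[0,n]$. Let $\vartheta(t)$ be the process that uses the same samples and weights but starts at $\bar\theta$. Let $y$ and $y^+$ be the difference between the two processes before and after an update. Since $\E w=1$ and $|w|=2$, Lemma~\ref{lem:extend} gives, conditionally on the past,
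\[
\E\|y^+\|^2\le\|y\|^2-\big(\tfrac\gamma{16}-16\gamma^2D^2\big)\E|X^\top y|^2\le(1-\gamma\kappa)\|y\|^2.
\]
Hence $\E\|\theta^{(N)}-\vartheta(n)\|^2\le36e^{-\gamma\kappa n}=36e^{-C_1\kappa L}$. For large $C_1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:forget}
\|\theta^{(N)}-\vartheta(n)\|\le1/n\le\lambda.
\end{equation}

\paragraph{Step 4: A family of martingales} Let $\Phi_r$, $r\ge0$, be the flow of $\dot\theta=-\gamma V(\theta)$. It fixes $\bar\theta$ and is $e^{-\gamma\kappa r}$-Lipschitz. Define
\[
|y|_\star=\max_x\frac{|x^\top y|}{\|x\|},\qquad W(\theta)=\sup_{r\ge0}|\Phi_r(\theta)-\bar\theta|_\star,
\]
where $x$ ranges over the nonzero values of $X$. We have $|y|_\star\le\|y\|\le2D|y|_\star$, and $W$ is $1$-Lipschitz. The set $U=\{W<2\lambda\}$ is open and forward invariant. On $U$ we have $|\Im x^\top\theta|<2\lambda\|x\|$, so $V$ is holomorphic there. Therefore each $\Phi_r$ is holomorphic on $U$.

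Consider a state $\theta$ with $W(\theta)\le\lambda$. An update adds $wJ$, where $J=-\gamma X(G_X(X^\top\theta)-Y)$. Since $|X^\top\theta|\le4$, the residual $G_X(X^\top\theta)-Y$ is bounded by a constant, and $\|J\|\le C\gamma D\le\lambda/4$. Thus $\theta+zJ\in U$ for all complex $|z|<4$. Applying \eqref{eq:w} and then averaging over $J$ gives
\begin{equation}\label{eq:drift}
\E\big[\Phi_r(\theta+wJ)-\Phi_r(\theta)\big]=-\gamma\,\Phi_r'(\theta)V(\theta)=\partial_r\Phi_r(\theta).
\end{equation}
The last equality comes from differentiating $\Phi_{r+t}=\Phi_r\circ\Phi_t$ at $t=0$.

Let $T$ be the first time at which $W(\vartheta(t))>\lambda$, or $n$ if there is none. For each $b>0$, \eqref{eq:drift} shows that
\[
Z^b_t=\Phi_{b-(t\wedge T)}\big(\vartheta(t\wedge T)\big)-\bar\theta,\qquad0\le t\le b,
\]
is a compensated jump martingale starting at $0$.

\paragraph{Step 5: The variance of a jump} Fix $\theta$ with $W(\theta)\le\lambda$, and put
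\[
y(r)=\Phi_r(\theta+wJ)-\Phi_r(\theta),\qquad S(r)=\sup_{v\in\CC^d,\ \|v\|=1}\big(\E|v^\top y(r)|^2\big)^{1/2}.
\]
Then $\|y(r)\|\le C\gamma D$. Also $S(0)\le C\gamma$, because the residual is bounded and $\E XX^\top\preceq4I$. We claim that
\begin{equation}\label{eq:S}
S(r)\le C\gamma e^{-\gamma\kappa r/2}.
\end{equation}
Write $\dot y=-\gamma(H(r)y+\chi(r))$, where $H(r)=V'(\Phi_r(\theta))$ and $\chi$ is the Taylor remainder of $V$. The matrix $H(r)$ is deterministic and satisfies $\Re\langle H(r)v,v\rangle\ge\kappa\|v\|^2$. So the propagator of the linear equation from time $t$ to time $r$ is deterministic and has norm at most $e^{-\gamma\kappa(r-t)}$.

Cauchy's estimate gives $|G_x''|\le2/(\lambda\|x\|)$ on $\{|\Im z|\le2\lambda\|x\|\}$. Let $X'$ be an independent copy of $X$. For a unit vector $v$,
\[
|v^\top\chi|^2\le\Big(\E_{X'}\frac{|v^\top X'|\,|X'^\top y|^2}{\lambda\|X'\|}\Big)^2\le\frac{4\|y\|^2}{\lambda^2}\,\E_{X'}\frac{|v^\top X'|^2\,|X'^\top y|^2}{\|X'\|^2}.
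\]
Now use $\|y\|\le C\gamma D$, and average over $y$ with $X'$ fixed. This gives
\[
\big(\E|v^\top\chi(r)|^2\big)^{1/2}\le C\frac{\gamma D}\lambda S(r)\le\frac\kappa2S(r).
\]
By variation of constants and Minkowski's inequality,
\[
S(r)\le e^{-\gamma\kappa r}S(0)+\frac{\gamma\kappa}2\int_0^re^{-\gamma\kappa(r-t)}S(t)\,dt.
\]
Gr\"onwall's inequality, applied to $e^{\gamma\kappa r}S(r)$, proves \eqref{eq:S}.

For $\|v\|\le1$, the real and imaginary parts of $v^\top Z^b$ thus have jumps at most $C\gamma D$ and predictable quadratic variation at most $C\gamma^2\int_0^\infty e^{-\gamma\kappa r}dr\le C\gamma$. Apply Lemma~\ref{lem:mgf} with $\beta=\sqrt{L/\gamma}=C_2L/\lambda$, which is allowed because $\beta\gamma D\le\lambda D\le c$. We obtain
\begin{equation}\label{eq:mgf}
\E\exp\big(\beta|\Re v^\top Z^b_b|\big)\le2e^{C_4L},\qquad\E\exp\big(\beta|\Im v^\top Z^b_b|\big)\le2e^{C_4L},
\end{equation}
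where $C_4$ does not depend on $C_2$.

\paragraph{Step 6: The process does not exit} By \eqref{eq:mgf}, $\PP(|v^\top Z^b_b|>\lambda/2)\le4e^{(C_4-C_2/4)L}$. Take a union bound over the directions $x/\|x\|$ and over $b$. For large $C_2$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tube}
|Z^b_b|_\star\le\lambda/2\qquad\text{for all }b\in\{1,\dots,2n\}.
\end{equation}
Suppose that \eqref{eq:tube} holds but $W(\vartheta(T))>\lambda$. The jump at $T$ has norm at most $\lambda/2$, so $\vartheta(T)\in U$ and $\|\vartheta(T)-\bar\theta\|\le4\lambda D$. There is an $r$ with $|\Phi_r(\vartheta(T))-\bar\theta|_\star>\lambda$, and $r\le n$ because $4De^{-\gamma\kappa n}\le1$. Along this trajectory the speed of the flow is at most $32\gamma\lambda D\le\lambda/2$. For $b=\lceil T+r\rceil$ we get $|Z^b_b|_\star>\lambda/2$, contradicting \eqref{eq:tube}. Hence \eqref{eq:tube} implies $T=n$ and $\vartheta(n)-\bar\theta=Z^n_n$.

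Combining this with \eqref{eq:bias} and \eqref{eq:forget} gives, for all real $v$ with $\|v\|\le1$,
\[
|v^\top(\tilde\theta-\theta_*)|\le|\Re v^\top Z^n_n|+C\alpha.
\]
By \eqref{eq:mgf}, Fubini's theorem and Markov's inequality, $\int\exp(\beta|\Re v^\top Z^n_n|)\,d\nu\le2e^{(C_4+1)L}$ with probability at least $1-\delta$. Since $L/\alpha\le\beta$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Besides \eqref{eq:f}, we use only that $g$ maps $[-1,1]$ into $[0,1]$ with $\frac18\le g'\le\frac14$. Write $R^*=R(\theta_*)$, $\tilde\pi=\pi_{\tilde R}$ and $\hat\pi=\pi_{\hat R}$.

\paragraph{The first stage} By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta$ the new coordinates satisfy $\frac12I\preceq\Sigma\preceq2I$ and $\|\phi\|\le2D$. Scores on $\mathcal I$ lie in $[-2,2]$. Apply Lemma~\ref{lem:first} with $2D$ in place of $D$, and with $\nu$ the law of $\phi/(2D)$ under $d_0\times\pi^*$. The assumption on $n$ makes $\eta D\lambda$ and $\eta\sqrt d(D\lambda)^s$ small enough that the lemma applies and $4\eta D\alpha\le1/(C_3+4)$.

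Put $u=\eta(\tilde R-R^*)$. Since $|u|\le2\eta|\phi^\top(\tilde\theta-\theta_*)|$, the lemma gives $\E_{d_0\times\pi^*}e^{(C_3+4)L|u|}\le e^{C_3L}$. Define
\[
\mathcal B=\{(x,a):|u(x,a)|>1\},\qquad\xi_x=\E_{a\sim\pi^*(\cdot|x)}\big[e^{2|u|}\one_{\mathcal B}\big].
\]
Then $\E_x\xi_x\le e^{2-4L}\le(\delta/n)^2$. We condition on such a first stage.

Call $x$ \emph{good} if $\xi_x\le\frac12$. We have $\tilde\pi=\pi^*e^u/\E_{\pi^*}e^u$, and at a good context the normalizer lies in $[\frac1{2e},e+\frac12]$. So at a good context,
\begin{equation}\label{eq:ratio}
\tilde\pi(\mathcal B|x)\le6\xi_x,\qquad\pi^*\le9\tilde\pi\ \text{ outside }\mathcal B.
\end{equation}
The first inequality is trivial at the other contexts.

\paragraph{The second stage} Let $R^\dagger=\Pi R^*$, which equals $R^*$ outside $\mathcal B$. By \eqref{eq:ratio}, the probability that some second-stage sample falls in $\mathcal B$ is at most $6n(\delta/n)^2\le\delta$. Up to this probability, we may assume that the labels have mean $g(R^\dagger)$.

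Every $\theta\in\Theta$ has $\|\theta\|_\Sigma\le2$, and $\theta\mapsto g(\Pi R(\theta))$ is $D$-Lipschitz from the $\Sigma$-norm to the supremum norm. This class therefore has a $1/n$-cover of logarithmic size at most $d\log(1+4nD)\le CdL$. By Lemma~\ref{lem:ls} and $g'\ge\frac18$, with probability at least $1-\delta$,
\begin{equation}\label{eq:ls}
\E_{d_0\times\tilde\pi}(\hat R-R^\dagger)^2\le CdL/n.
\end{equation}

\paragraph{The suboptimality gap} Put $\hat u=\eta(\hat R-R^*)$, so that $|\hat u-u|\le1$. At a good context, $\hat Z=\E_{\pi^*}e^{\hat u}\ge1/(2e^2)$. Using $-\log\hat Z\le1/\hat Z-1$ and $te^t-e^t+1\le t^2e^{|t|}/2$,
\[
\KL(\hat\pi\|\pi^*)=\frac{\E_{\pi^*}[\hat ue^{\hat u}]}{\hat Z}-\log\hat Z\le\frac{\E_{\pi^*}[\hat ue^{\hat u}-e^{\hat u}+1]}{\hat Z}\le e^2\,\E_{\pi^*}\big[\hat u^2e^{|\hat u|}\big].
\]
On $\mathcal B$, the last integrand is at most $Ce^{2|u|}$. Outside $\mathcal B$, we have $|\hat u|\le2$ and $R^*=R^\dagger$. With \eqref{eq:ratio}, this yields
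\[
\KL(\hat\pi\|\pi^*)\le C\eta^2\,\E_{\tilde\pi}(\hat R-R^\dagger)^2+C\xi_x.
\]
At any other context, $|\hat u|\le2\eta$ gives $\KL(\hat\pi\|\pi^*)\le4\eta\le8\eta\xi_x$. By \eqref{eq:gap} and \eqref{eq:ls},
\[
Q(\pi^*)-Q(\hat\pi)\le C\eta dL/n+C(\delta/n)^2\le\epsilon.
\]
The failure probabilities sum to at most $9\delta$. \qed

\section{Proofs from Section~\ref{sec:rlhf}}\label{app:pref}

\subsection{Proof of Theorem~\ref{thm:preflower}}

Use the same problems and priors. They have baseline responses, and \eqref{eq:varcov} was verified above. The function $g=\sigma$ has the three properties listed at the start of Appendix~\ref{app:common}.

At a probe context, and at each context of Lemma~\ref{lem:assouad}, only one action is not a baseline. Comparing it with a baseline, in either order, is equivalent to observing a bit of mean $\sigma(R)$. Every other comparison there is a fair coin. Thus the record is again a table of bits of mean $g(R)$, and all bounds on its law are unchanged.

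At the intercept context, the law of the labels is the same under all priors. At the main context, a round involves at most two codewords, as Lemma~\ref{lem:hay} allows. On the event $\mathcal F$, a comparison that does not involve $\omega$ has the same law in the real and modified experiments. So the proof of Lemma~\ref{lem:hay} also applies. \qed

\subsection{Proof of Theorem~\ref{thm:prefupper}}

Let $\varrho:\RR\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-\frac32,\frac32]$. Define $g$ by $g(0)=\frac12$ and $g'=\varrho\sigma'+(1-\varrho)/4$. Then $g=\sigma$ on $[-1,1]$, we have $\frac18\le g'\le\frac14$, and all higher derivatives of $g$ are bounded. Hence $f=g\circ\rho$ satisfies \eqref{eq:f}.

Comparing $a$ with the baseline gives a label in $\{0,1\}$ with mean $g(R(\theta_*,x,a))$. These are the only properties of the feedback used in Lemmas~\ref{lem:extend} and~\ref{lem:first} and in the proof of Theorem~\ref{thm:upper}. \qed

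\section{Auxiliary Lemmas}

\begin{lemma}[Matrix Chernoff bound, \cite{tropp}]\label{lem:chernoff}
Let $X_1,\dots,X_m\in\RR^d$ be i.i.d.\ with $\E XX^\top=\Sigma\succ0$ and $\|X\|_{\Sigma^{-1}}\le D$. If $m\ge CD^2\log(2d/\delta)$, then $\frac12\Sigma\preceq\frac1m\sum_iX_iX_i^\top\preceq2\Sigma$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Least squares; see {\cite[Lemmas C.1 and C.2]{source}}]\label{lem:ls}
Consider $n$ i.i.d.\ samples with labels in $[0,1]$. Suppose that the regression function $f_*$ belongs to a class of $[0,1]$-valued functions that has a $1/n$-cover of size $\mathcal N$ in the supremum norm. Then, with probability at least $1-\delta$, a least squares estimator $\hat f$ over this class satisfies $\E(\hat f-f_*)^2\le C\log(2\mathcal N/\delta)/n$.
\end{lemma}

\begin{lemma}\label{lem:mgf}
Let $Z$ be a real compensated jump martingale with bounded jump rate and $Z_0=0$. Suppose that its jumps are at most $a$ in absolute value and that its predictable quadratic variation satisfies $\langle Z\rangle_t\le v$. Then $\E e^{\beta|Z_t|}\le2e^{\beta^2v}$ for $0\le\beta\le1/a$.
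\end{lemma}

\begin{proof}
Since $e^x-1-x\le x^2$ for $|x|\le1$, both processes $\exp(\pm\beta Z_t-\beta^2\langle Z\rangle_t)$ are supermartingales. Add the two resulting bounds.
\end{proof}

\end{document}
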